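# Sensitive Error Correcting Output Codes by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Langford and Beygelzimer's regret transform for SECOC, their reduction from cost-sensitive to binary classification. The regret of a fixed binary classifier is a quadratic function of the relative costs, and this quadratic is centered at the output of the decoder. Completing the square proves the theorem. The argument has three consequences:

1. The bound holds for the squared error summed over all labels, still with the constant 8.
2. The bound is attained. The inequality as originally printed has a normalization error and is false in general. We prove its corrected form, which contains the printed one for the default threshold range and total cost at most 1.
3. The advertised guarantees for cost-sensitive classification, class probability estimation and multiclass classification follow, the last with a smaller constant.

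## 1 Introduction

**Background:** An output code [2] turns a question about $k$ labels into binary questions about subsets of labels. The SECOC reduction of Langford and Beygelzimer [4] asks, for each subset $s$ in a Hadamard code and each threshold $t$, whether $s$ carries at least a fraction $t$ of the total cost. Their main theorem bounds the squared error of the decoded costs by the average regret on these questions.

**Motivation:** The proof in [4] first finds the optimal classifiers and checks that they decode correctly. It then finds the most damaging way to spend a given amount of regret, using one exchange argument over thresholds and another over subsets.

These steps become unnecessary if we hold the classifier fixed and vary the costs. Its regret is nonnegative for every cost vector, including the one the decoder outputs. The theorem follows from this observation, the orthogonality of the code, and the area of a triangle.

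**General Comment:** Theorem 1 of [4] cannot be proved exactly as printed, because doubling all costs multiplies its left side by 4 and its right side by 2. Write $w$ for the length of the threshold range and $Z_x$ for the expected total cost at $x$. The printed factor $8w^2$ should be $8wZ_x$, which is also what the argument of [4] gives once its last integral is normalized. In addition, the printed decoder needs a constant offset when the range is not symmetric about $1/2$. We prove the theorem with these two corrections, for all classifiers, test distributions, valid ranges and labels. Section 5 shows that both corrections are needed.

**Context:** Averaging classifiers over a threshold comes from the Probing reduction [6]. The shortest earlier route to the theorem that we know of combines two later arguments. The analysis of Quanting [5, Lemma 1] handles thresholds by rearranging the answers into monotone order. The analysis in [1, Section 3.2.2] handles the code, given real-valued estimates for the subsets, by a decoding identity followed by Jensen's inequality. Section 6 compares this route with ours.

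Our ingredients are familiar. That a uniform mixture of threshold losses is quadratic is classical in the theory of proper scoring rules [9, 8]. Mills [7] uses the fact that least squares decoding of an orthogonal code amounts to minimizing the distance to the linear decoder's output. Evaluating a nonnegative function at the minimizer of a quadratic upper bound is the standard way to bound the gradient of a smooth function by its value (see, e.g., [10]). Euclidean bounds on a whole decoded vector appear in [3], for reductions to regression. Our contribution is to treat the SECOC regret as a function of the cost vector, so that one step handles both the thresholds and the code. The proof relies on no result from these papers.

## 2 The SECOC Reduction

We recall the setting of [4], writing $I(\cdot)$ for an indicator. All classifiers are measurable, and costs have finite expectation.

**Definition 1.** In *importance weighted binary classification*, examples $(x,\ell,i)$ are drawn from a distribution on $X\times\{0,1\}\times[0,\infty)$. A classifier $b:X\to\{0,1\}$ has loss $E[\,i\,I(b(x)\ne \ell)\,]$.

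**Definition 2.** In *cost-sensitive $k$-class classification*, examples $(x,\boldsymbol c)$ are drawn from a distribution $D$ on $X\times[0,\infty)^k$. A classifier $h:X\to\{1,\dots,k\}$ has loss $E[c_{h(x)}]$.

Put $|\boldsymbol c|=\sum_y c_y$ and $c_s=\sum_{y\in s}c_y$. Each row of the code is a subset $s$ of the labels. Let $\sigma_s\in\{-1,1\}^k$ be its sign vector, with $\sigma_{sy}=1$ exactly when $y\in s$, and let $E_s$ denote the average over rows. As in the proof in [4], the code has the Hadamard property that any two distinct columns agree in exactly half of the rows. Equivalently,

$$E_s(\sigma_s\cdot v)^2=\|v\|^2\qquad\text{for all }v\in\mathbb R^k. \tag{1}$$

The threshold $t$ is uniform on $[t_{\min},t_{\max}]$ and independent of $s$. We set

$$w=t_{\max}-t_{\min},\qquad m=t_{\min}+t_{\max}-1 .$$

**Algorithm 1** SECOC-Train (examples $S$, importance weighted learner $B$)

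1. From each $(x,\boldsymbol c)\in S$ and each $(s,t)$, form the example with features $(x,s,t)$, label $I(c_s\ge t|\boldsymbol c|)$ and importance $\big|c_s-t|\boldsymbol c|\big|$.
2. Run $B$ on these examples and return its classifier $b$, written $b_{st}(x)$.

**Algorithm 2** SECOC-Predict (classifier $b$, example $x$, label $y$)

1. For each row $s$, let $q_s=t_{\min}+w\,E_t\,b_{st}(x)$.
2. Return $\hat p_y=2E_s\big[I(y\in s)\,q_s+I(y\notin s)(1-q_s)\big]-1$.

With $\beta_{st}=2b_{st}(x)-1$ we have $2q_s-1=m+wE_t\beta_{st}$, so the vector of predictions is

$$\hat p=E_{s,t}\big[(m+w\beta_{st})\,\sigma_s\big]. \tag{2}$$

**The Offset:** The decoder printed in [4] returns $m+wE_{s,t}[\beta_{st}\sigma_{sy}]$, which is $\hat p_y+m(1-E_s\sigma_{sy})$. It equals Algorithm 2 for every symmetric range ($m=0$), including the default $[0,1]$. It also equals Algorithm 2 when $y$ lies in every row, which is the case computed in [4].

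## 3 The Main Theorem

The *regret* of a classifier is its loss minus the least loss of any classifier. Let SECOC-Train$(D)$ be the distribution of the binary example formed from $(x,\boldsymbol c)\sim D$ and an independent pair $(s,t)$. Write $r$ for the regret of $b$ on this distribution, and $r_x$ for its regret conditional on $x$. The best answer can be chosen separately for each $(x,s,t)$, so $r=E_x r_x$.

Let $\bar{\boldsymbol c}=E[\boldsymbol c\mid x]$ and $Z_x=|\bar{\boldsymbol c}|$. The relative costs are $p=\bar{\boldsymbol c}/Z_x$, with $p=0$ if $Z_x=0$. We suppress the dependence of $\bar{\boldsymbol c}$, $p$ and $\hat p$ on $x$.

**Theorem 1.** (SECOC Regret Transform) *Let $b$ be any binary classifier. Let $D$ be any test distribution under which $t_{\min}|\boldsymbol c|\le c_s\le t_{\max}|\boldsymbol c|$ almost surely, for every row $s$. Then for almost every $x$,*

$$\sum_{y=1}^k\big(\hat p_yZ_x-\bar c_y\big)^2\ \le\ 8wZ_x\,r_x. \tag{3}$$

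*In particular, if $Z_x\le L$ almost surely, then for every label $y$,*

$$E_x\big(\text{SECOC-Predict}(b,x,y)\,Z_x-\bar c_y\big)^2\ \le\ 8wL\,r .$$

Since $b$ is arbitrary, the theorem covers every learner and training set. The case $L=w$ gives the right side $8w^2r$ printed in [4].

*Proof.* Fix $x$ with $Z_x>0$, as otherwise both sides of (3) vanish. Let $u=2t-1$, which is uniform on $[m-w,m+w]$.

On problem $(s,t)$, the expected loss of answering 0 minus that of answering 1 is $d=\bar c_s-tZ_x=\frac{Z_x}{2}(\sigma_s\cdot p-u)$. The regret of $b$ there is $\frac12(|d|-\beta_{st}d)$. Hence $r_x=\frac{Z_x}{4}R(p)$, where

$$R(v)=E_{s,t}\big[\,|\sigma_s\cdot v-u|-\beta_{st}(\sigma_s\cdot v-u)\,\big]\ \ge\ 0\qquad\text{for all }v\in\mathbb R^k .$$

For every real $a$,

$$2w\,E_t|a-u|=\int_{m-w}^{m+w}|a-u|\,du\ \le\ (a-m)^2+w^2,$$

with equality if $|a-m|\le w$. Indeed, in that case the integral consists of two triangles of areas $\frac12(w\pm(a-m))^2$, and otherwise it equals $2w|a-m|$.

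Take $a=\sigma_s\cdot v$. In the resulting bound on $2wR(v)$, the part quadratic in $v$ is $\|v\|^2$ by (1), and the linear part is $-2\hat p\cdot v$ by (2). So for some $C$ independent of $v$,

$$0\le 2wR(v)\le E_{s,t}\big[(\sigma_s\cdot v-m)^2+w^2-2w\beta_{st}(\sigma_s\cdot v-u)\big]=\|v-\hat p\|^2+C. \tag{4}$$

Setting $v=\hat p$ shows that $C\ge0$. At $v=p$ the second inequality is an equality, because $\sigma_s\cdot p=2\bar c_s/Z_x-1$ lies in $[m-w,m+w]$ by hypothesis. Therefore

$$\|p-\hat p\|^2\le 2wR(p)=8w\,r_x/Z_x .$$

Multiplying by $Z_x^2$ gives (3), and averaging over $x$ gives the second claim. □

## 4 Applications and Corollaries

We now derive the classification and probability guarantees announced in [4]. Throughout, $D$ satisfies the hypothesis of Theorem 1, and $Z=E|\boldsymbol c|$.

### 4.1 Removing the Importance Weights

Costing [11] uses rejection sampling to reweight binary examples in proportion to their importance. Suppose the mean importance $W$ under SECOC-Train$(D)$ is positive, and let $\epsilon$ be the 0/1 regret of $b$ on the reweighted distribution.

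**Corollary 1.** (Unweighted Regret Transform) $\;E_x\big[Z_x\|\hat p-p\|^2\big]\le 8wr\le 4w^2Z\epsilon$.

*Proof.* For the first inequality, divide (3) by $Z_x$ where $Z_x>0$, and average. Every classifier's weighted loss is $W$ times its error rate after reweighting, so $r=W\epsilon$. A point of $[t_{\min},t_{\max}]$ has mean distance at most $w/2$ from $t$. Thus $E_t\big|c_s-t|\boldsymbol c|\big|\le w|\boldsymbol c|/2$, and $W\le wZ/2$. □

### 4.2 Choosing a Label

**Corollary 2.** (Cost-Sensitive Regret Transform) *The classifier $h(x)=\arg\min_y\hat p_y$ has cost-sensitive regret at most $4\sqrt{wZr}$.*

For any range within $[0,1]$, this gives the bound in item 2 of the abstract of [4], with binary regret measured using the importance weights.

*Proof.* Let $y^*$ minimize $p_y$. Since $\hat p_{h(x)}\le\hat p_{y^*}$,

$$p_{h(x)}-p_{y^*}\le(p_{h(x)}-\hat p_{h(x)})+(\hat p_{y^*}-p_{y^*})\le\sqrt2\,\|\hat p-p\|. \tag{5}$$

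The regret is therefore at most $\sqrt2\,E_x[Z_x\|\hat p-p\|]$. By Cauchy–Schwarz and the first inequality of Corollary 1, this is at most $\sqrt{2Z\cdot 8wr}$. □

### 4.3 Multiclass Problems

Given a multiclass example $(x,y)$, run the reduction with the range $[0,1]$ and with $\boldsymbol c$ the indicator vector of $y$. On rows containing half of the labels, this creates the PECOC problems of [4], up to reparameterizing $t$ and exchanging the two answers.

**Corollary 3.** (Multiclass Regret Transform) *For every $k$,*

$$E_x\sum_y\big(\hat p_y-D(y\mid x)\big)^2\le4\epsilon,$$

*and the classifier $\arg\max_y\hat p_y$ has multiclass regret at most $\sqrt{8\epsilon}$.*

The corresponding bounds in [4] are $4\epsilon$ for each label separately, and $4\sqrt\epsilon$.

*Proof.* Here $w=Z_x=1$ and $p_y=D(y\mid x)$, so the first claim is Corollary 1. By (5) applied to $-p$ and $-\hat p$, the multiclass regret is at most $\sqrt2\,E_x\|\hat p-p\|\le\sqrt{8\epsilon}$. □

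## 5 The Corrections Can Not Be Avoided

We first show that the factor in Theorem 1 is exact.

**Theorem 2.** (Tightness) *In the setting of Theorem 1, fix $x$ with $Z_x>0$. Let $v$ satisfy $|\sigma_s\cdot v-m|\le w$ for all rows $s$, and let $b_{st}(x)=I(\sigma_s\cdot v\ge2t-1)$. Then $\hat p=v$, and (3) is an equality.*

*Proof.* For this classifier $R(v)=0$, and both inequalities of (4) are equalities at $v$. So $\|v-\hat p\|^2+C=0$. As $C\ge0$, both terms vanish. Then (4) at $p$ gives $2wR(p)=\|p-\hat p\|^2$. □

If $v$ differs from $p$ only in coordinate $y$, that label alone attains the bound. Such a $v\neq p$ exists, for instance, whenever every $\bar c_s/Z_x$ is interior to the threshold range.

We now turn to the printed statement. Let $\tilde p_y$ be the output of the decoder in [4], and let $t_{\min},t_{\max}$ be the extreme values of $c_s/|\boldsymbol c|$. The printed claim is

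$$E_x(\tilde p_yZ_x-\bar c_y)^2\le8w^2r. \tag{6}$$

**Theorem 3.** (Failure of the Printed Form) *There are counterexamples to (6) of each of the following kinds:*

*(a) with the range $[0,1]$;*

*(b) with total cost 1 and a symmetric range;*

*(c) with $r=0$ and an asymmetric range.*

*Proof.* Let $X$ be a single point, and use the Hadamard code with rows $\{1\}$, $\{1,3,4\}$, $\{1,2,4\}$, $\{1,2,3\}$.

(a) Let $\boldsymbol c$ be $L$ times a uniformly random coordinate vector, and let $b\equiv0$. The range is $[0,1]$ and $\tilde p_1=-1$, so the left side for $y=1$ is $25L^2/16$. Every importance is at most $L$, so the right side is at most $8L$. Take $L=6$.

(b) Let $\boldsymbol c=(\frac14,\frac14,\frac14,\frac14)$ and $b\equiv0$. The range is $[\frac14,\frac34]$ and $\tilde p_1=-\frac12$, so the left side for $y=1$ is $\frac9{16}$. The first row has regret 0, and each other row has regret $E_t(\frac34-t)=\frac14$. Hence $r=\frac3{16}$, and the right side is $\frac6{16}$.

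(c) Let $\boldsymbol c=(0,\frac13,\frac13,\frac13)$ and let $b$ be optimal. The range is $[0,\frac23]$, and $E_tb_{st}$ takes the values $0,1,1,1$ on the four rows. Thus $\tilde p_2=2\cdot\frac23\cdot\frac34-1=0$, whereas $\bar c_2=\frac13$. □

Both discrepancies can be located in the proof in [4]. Shifting the output by $\Delta$ there requires shifting each row's threshold by $\Delta/2$. The regret averaged over $t$ is then

$$\frac1w\int_0^{\Delta/2}Z_x\tau\,d\tau=\frac{Z_x\Delta^2}{8w},$$

in agreement with (3), whereas [4] obtains $Z_x^2\Delta^2/(8w^2)$. The offset arises because complementing a row replaces $t$ by $1-t$, which preserves the range only when $m=0$.

## 6 Discussion

**What was removed.** The route through [5] and [1] has four steps. It rearranges each row's answers into a threshold rule, integrates the regret of that rule, proves that exact subset costs decode correctly, and combines the rows by Jensen's inequality. (Bessel's inequality in the last step would give the sum over labels.) The proof in Section 3 keeps one elementary integral and replaces the other three steps by the expansion (4), evaluated at two points. It never modifies the classifier or the code, and it never bounds the error of an individual row. Correct decoding by optimal classifiers is just the case $r_x=0$.

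**Variants.** The proof uses only (1) about the code, so it also covers the average over a uniformly random subset $s$. It uses only $|\beta_{st}|\le1$ about the classifier, so it also covers randomized classifiers, with $b_{st}(x)$ read as the probability of answering 1.
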